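\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\iN}{N_{\rm in}}

\title{A Short Proof of the Structural Controllability Criterion\\
for Switched Linear Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yin, Li, Du, Sinopoli, and Chen determined which sparsity patterns admit a
controllable ensemble of $q$ switched linear systems with $k$ subsystems,
when the input and the freely chosen switching signal are shared and the free
entries are independent parameters. Their proof rests on a criterion of Liu,
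Lin, and Chen for a single switched system. We give a short, self-contained
proof of both results. The idea is to add to the input matrices a high power
of the sum of the state matrices. If every state is accessible, a count of
parameters shows that this generically leaves the controllable subspace
unchanged. If Hall's condition holds, the enlarged system is controllable for
a choice of zeros and ones read off from a matching. One determinant joins
the two facts.
\end{abstract}

\section{Introduction}

In ensemble control, a single input has to steer many systems that do not
interact. The structural version of the problem prescribes only which entries
of the system matrices may be nonzero, and asks whether some choice of these
entries makes the ensemble controllable. Chen~\cite{chen} answered this
question for continuum ensembles of linear time-invariant (LTI) systems.

Yin, Li, Du, Sinopoli, and Chen~\cite{yin} answered it for ensembles of $q$
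linear systems that switch together among $k$ subsystems. Their criterion
consists of an accessibility condition and a counting inequality. To prove
it, they stack the ensemble into one switched system and invoke a theorem of
Liu, Lin, and Chen~\cite[Theorem~9]{liu}. The difficulty lies in that
theorem. Its original proof has a gap, and a complete proof was given later
by Zhang, Xia, and Li~\cite{zhang}.

The purpose of this paper is to prove the criterion from first principles.
The statements are known, and the contribution is the argument. Specifically:
\begin{enumerate}
\item We prove the main theorem of~\cite{yin} for all $k,q\geq 1$
(Theorem~\ref{thm:main}). Beyond linear algebra, the structural part of the
proof uses Hall's theorem and the fact that $r$ algebraically independent
numbers cannot be rational functions of fewer than $r$ numbers.
\item On the way we prove the theorem of~\cite{liu} in full, with possibly
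different sparsity patterns for different subsystems
(Theorem~\ref{thm:switched}). Sufficiency takes two short lemmas.
\item We note that the maximum flow test of~\cite{yin} follows from a
standard computation of cuts (Theorem~\ref{thm:flow}).
\end{enumerate}

Structural controllability goes back to Lin~\cite{lin}, whose theorem for LTI
systems has been reproved several times; see, e.g.,~\cite{linnemann}. We
borrow the following ideas. Stacking the ensemble is taken from~\cite{yin}.
Summing the subsystems, and keeping only the entries of a matching, both
appear in~\cite{liu}. Lemma~\ref{lem:generic} is in substance the classical
fact that accessibility makes the nonzero eigenvalues of an LTI system
generically controllable~\cite{hosoe,reinschke}. That fact is also used
in~\cite{liu}. We prove it by counting parameters, and claim no priority for
the count. Treating free entries as algebraically independent numbers is
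standard~\cite{murota}.

The closest complete proof known to us is that of~\cite{zhang}, which we
describe from memory. It extends Lin's stems, buds, and cacti to switched
systems, and analyzes the controllability matrix through linkings in a
multi-layer dynamic graph. The cycles in our Lemma~\ref{lem:matching}
correspond to its generalized buds. The step that we believe to be new is the
auxiliary subspace $K_0$ in~\eqref{eq:K0}. It lets us use the two hypotheses
at two different realizations, so the cycles of the matching never have to be
connected to the inputs. As a result, no cactus is built and no determinant
is expanded.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:results}
states the results. Section~\ref{sec:proof} proves Theorems~\ref{thm:main}
and~\ref{thm:switched}, and Section~\ref{sec:flow} proves
Theorem~\ref{thm:flow}. Section~\ref{sec:conclusion} concludes.

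\section{Preliminaries}\label{sec:prelim}

\subsection{Switched linear ensemble systems}

A \emph{switched linear system} with $k$ subsystems has the form
\begin{equation}\label{eq:switched}
\dot x(t)=A[\sigma(t)]x(t)+B[\sigma(t)]u(t),
\qquad x(t)\in\R^d,\quad u(t)\in\R^m,
\end{equation}
where the switching signal $\sigma$ is piecewise constant and
right-continuous, with values in $\{1,\dots,k\}$. Fix $T>0$. The system is
\emph{controllable} if every initial state can be steered to every target
state at time $T$ by some $\sigma$ and some integrable $u$.

A \emph{$q$-ensemble} consists of $q$ such systems with the same $\sigma$
and $u$:
\begin{equation}\label{eq:ensemble}
\dot x_p(t)=A_p[\sigma(t)]x_p(t)+B_p[\sigma(t)]u(t),
\qquad x_p(t)\in\R^n,\quad p=1,\dots,q.
\end{equation}
We regard it as the instance of~\eqref{eq:switched} with $d=nq$,
$A[\ell]=\operatorname{diag}(A_1[\ell],\dots,A_q[\ell])$, and
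$B[\ell]=(B_1[\ell];\dots;B_q[\ell])$.

By a \emph{product} we mean a matrix $P=A[\ell_1]\cdots A[\ell_r]$ with
$r\geq0$, so the identity is included. Define a space of row vectors by
\[
K:=\{y\in\R^{1\times d}\mid yPB[\ell]=0
\text{ for all products $P$ and all $\ell$}\}.
\]
The following test, due to Sun, Ge, and Lee~\cite{sun}, is the switched form
of Kalman's rank condition. It does not involve sparsity. For completeness, a
proof is given in the Appendix.

\begin{Lemma}\label{lem:kalman}
System~\eqref{eq:switched} is controllable if and only if $K=0$.
\end{Lemma}

\subsection{Sparsity patterns and their digraphs}

A \emph{sparsity pattern} $\bS\subseteq\R^{n\times(n+m)}$ is the space of all
matrices that vanish outside a given set of positions, called the
\emph{$\star$-entries}. Its digraph $G=(V,E)$ has a set $V^\alpha$ of $n$
\emph{state nodes} and a set $V^\beta$ of $m$ \emph{control nodes}. We index
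the rows by $V^\alpha$, the first $n$ columns by $V^\alpha$, and the last $m$
columns by $V^\beta$. Then $(w,v)$ is an edge exactly when row $v$, column
$w$ is a $\star$-entry.

The digraph is \emph{accessible} if every state node can be reached by a path
from some control node. For $V'\subseteq V^\alpha$, let $\iN(V')$ be the set
of nodes with an edge to some node of $V'$, and put
$\iN^\alpha(V'):=\iN(V')\cap V^\alpha$ and
$\iN^\beta(V'):=\iN(V')\cap V^\beta$. The \emph{support} of a row vector is
the set of nodes at which it is nonzero.

A \emph{realization} of patterns $\bS_1,\dots,\bS_k$ is a choice of matrices
$[A[\ell]\ \,B[\ell]]\in\bS_\ell$ for $\ell=1,\dots,k$. It is \emph{generic}
if its $\star$-entries, taken over all $\ell$, are algebraically independent
over $\Q$. Almost every realization is generic, since there are countably
many nonzero rational polynomials and each vanishes on a null set.

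We use two textbook facts.
\begin{itemize}
\item \emph{Hall's theorem}~\cite{hall}. A finite family of finite sets has
distinct representatives if, for every $r$, any $r$ of its members together
contain at least $r$ elements.
\item \emph{Transcendence degree}~\cite[Ch.~VIII]{lang}. A field generated
over $\Q$ by fewer than $r$ complex numbers does not contain $r$
algebraically independent numbers.
\end{itemize}

\section{Main Results}\label{sec:results}

\subsection{Necessary and sufficient condition}

\begin{Definition}
A pattern $\bS\subseteq\R^{n\times(n+m)}$ is \emph{structurally controllable
for $(k,q)$} if the ensemble~\eqref{eq:ensemble} is controllable for some
choice of the $kq$ matrices $[A_p[\ell]\ \,B_p[\ell]]\in\bS$.
\end{Definition}

The main theorem is the following~\cite[Theorem~1]{yin}.

\begin{Theorem}\label{thm:main}
Let $\bS$ be a sparsity pattern with digraph $G$, and let $k,q\geq1$. Then
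$\bS$ is structurally controllable for $(k,q)$ if and only if
\begin{enumerate}
\item $G$ is accessible, and
\item every $V'\subseteq V^\alpha$ satisfies
\begin{equation}\label{eq:core}
k|\iN^\beta(V')|+kq|\iN^\alpha(V')|\geq q|V'|.
\end{equation}
\end{enumerate}
\end{Theorem}

We prove it together with the criterion of~\cite{liu,zhang} for a single
switched system.

\begin{Theorem}\label{thm:switched}
Let $\bS_1,\dots,\bS_k\subseteq\R^{d\times(d+m)}$ be sparsity patterns with
digraphs $G_1,\dots,G_k$ on a common node set, and let $N_\ell(U)$ denote the
set $\iN(U)$ taken in $G_\ell$. Some realization is controllable if and only
if
\begin{enumerate}
\item[\rm(a)] the union $\bar G:=G_1\cup\dots\cup G_k$ is accessible, and
\item[\rm(b)] $\sum_{\ell=1}^k|N_\ell(U)|\geq|U|$ for every set $U$ of state
nodes.
\end{enumerate}
In that case, every generic realization is controllable.
\end{Theorem}

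The case $k=1$ is Lin's theorem, which we do not assume.

\subsection{Connection with maximum flow}

Put $c_w:=k$ for $w\in V^\beta$ and $c_w:=kq$ for $w\in V^\alpha$. The
network of~\cite{yin} has a source $s$, a sink $t$, a left copy $w^L$ of each
$w\in V$, and a right copy $v^R$ of each $v\in V^\alpha$. Its edges are
$(s,w^L)$ with capacity $c_w$, $(w^L,v^R)$ with capacity $c_w$ for each
$(w,v)\in E$, and $(v^R,t)$ with capacity $q$. Let $\theta(k,q)$ be the value
of a maximum flow. The next statement is~\cite[Theorem~3]{yin}.

\begin{Theorem}\label{thm:flow}
Inequality~\eqref{eq:core} holds for all $V'\subseteq V^\alpha$ if and only
if $\theta(k,q)=nq$.
\end{Theorem}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:switched}}
\label{sec:proof}

\subsection{Proof that Theorem~\ref{thm:switched} implies
Theorem~\ref{thm:main}}

The stacked matrices $[A[\ell]\ \,B[\ell]]$ of the ensemble range over a
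sparsity pattern whose digraph consists of $q$ copies of $G$ sharing their
control nodes. Take every $\bS_\ell$ to be this pattern. Then (a) is item~1.
A set of state nodes is now a tuple $(V_1,\dots,V_q)$ of subsets of
$V^\alpha$, and (b) reads
\begin{equation}\label{eq:stacked}
k\Bigl|\bigcup_{p=1}^q\iN^\beta(V_p)\Bigr|
+k\sum_{p=1}^q|\iN^\alpha(V_p)|\geq\sum_{p=1}^q|V_p|.
\end{equation}
Setting every $V_p$ equal to $V'$ gives~\eqref{eq:core}. Conversely,
averaging~\eqref{eq:core} over $V'=V_1,\dots,V_q$ gives~\eqref{eq:stacked},
because the size of a union is at least the average size of its members. So
(b) is equivalent to item~2. \qed

\subsection{Proof that (a) and (b) are necessary}

Fix any realization. If (a) fails, let $U\neq\varnothing$ be the set of state
nodes that no control node reaches in $\bar G$. No edge enters $U$ from
outside. Hence the space of row vectors supported in $U$ is preserved by
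every $A[\ell]$ and annihilated by every $B[\ell]$, and so it lies in $K$.

If (b) fails for $U$, consider the matrix
\[
H:=\bigl[\,A[1]\ \ B[1]\ \ \cdots\ \ A[k]\ \ B[k]\,\bigr].
\]
Its rows indexed by $U$ have all their nonzero entries in fewer than $|U|$
columns. Hence $yH=0$ for some $y\neq0$, and this $y$ lies in $K$.

In both cases, the system is not controllable by Lemma~\ref{lem:kalman}. \qed

\subsection{Proof that (a) and (b) are sufficient}

For any realization, put $\bar A:=\sum_\ell A[\ell]$,
$\bar B:=\sum_\ell B[\ell]$, and
\begin{equation}\label{eq:K0}
K_0:=\{y\in K\mid yP\bar A^{d}=0\text{ for all products }P\}.
\end{equation}
This is what $K$ becomes when the columns of $\bar A^d$ are added as inputs.
Both $K$ and $K_0$ are preserved by right multiplication by each $A[\ell]$.

\begin{Lemma}\label{lem:generic}
If {\rm(a)} holds, then $K_0=K$ for every generic realization.
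\end{Lemma}

\begin{proof}
It suffices to show that $y\mapsto y\bar A$ is nilpotent on $K$, for then
$KP\bar A^d\subseteq K\bar A^d=0$. Suppose it is not. Then there are a
complex row vector $y\neq0$ and a complex number $\lambda\neq0$ with
$y\bar A=\lambda y$ and $y\bar B=0$. Let $U$ be the support of $y$, and scale
$y$ so that one coordinate equals $1$.

Let $\bar E$ be the edge set of $\bar G$, and let $h_{vw}$, for
$(w,v)\in\bar E$, be the corresponding entries of $[\bar A\ \,\bar B]$. They
are sums of disjoint nonempty sets of $\star$-entries, so they are
algebraically independent. With $y_w:=0$ at control nodes, we have
\begin{equation}\label{eq:column}
\sum_{v\in U:\ (w,v)\in\bar E}y_v\,h_{vw}=\lambda y_w
\qquad\text{for every node }w.
\end{equation}
For $w\in U$ the right side is nonzero, so the sum is not empty. Thus
$U\subseteq\iN(U)$, with in-neighbors taken in $\bar G$. By (a), some edge
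enters $U$ from outside. Hence $|\iN(U)|>|U|$.

For each $w\in\iN(U)$, choose one $h_{vw}$ occurring in~\eqref{eq:column} and
solve for it. This is possible because $y_v\neq0$, and no other chosen entry
occurs in the same equation. So all $|\bar E|$ numbers $h_{vw}$ lie in the
field generated over $\Q$ by the unchosen ones, by $\lambda$, and by $|U|-1$
coordinates of $y$. The number of these generators is
\[
\bigl(|\bar E|-|\iN(U)|\bigr)+1+\bigl(|U|-1\bigr)<|\bar E|,
\]
which contradicts algebraic independence.
\end{proof}

\begin{Lemma}\label{lem:matching}
If {\rm(b)} holds, then $K_0=0$ for some realization with entries in
$\{0,1\}$.
\end{Lemma}

\begin{proof}
By (b) and Hall's theorem, we can assign distinct pairs $(\rho(v),\ell(v))$
to the state nodes $v$ so that $(\rho(v),v)$ is an edge of $G_{\ell(v)}$. For
each $v$, put a $1$ in row $v$, column $\rho(v)$ of the matrix of subsystem
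$\ell(v)$. Set all other entries to $0$. The rows of $H$ are then distinct
unit vectors, so $yH\neq0$ whenever $y\neq0$.

Suppose that $0\neq y\in K_0$. Every $yB[\ell]$ vanishes, so some $yA[\ell]$
is nonzero. This vector is again in $K_0$, and its support lies in the image
under $\rho$ of the support of $y$. After $d$ such steps we obtain a nonzero
$z\in K_0$ such that each node in its support is the last term of a sequence
$v,\rho(v),\dots,\rho^d(v)$ of state nodes. There are only $d$ state nodes,
so the sequence has a repetition. Therefore $z$ is supported in the set $C$
of nodes that lie on cycles of $\rho$.

Now $\rho$ permutes $C$, and for $v\in C$, row $v$ of $\bar A$ is the unit
vector at $\rho(v)$. Hence $z\bar A^d$ is obtained by permuting the
coordinates of $z$. It is thus nonzero, which contradicts $z\in K_0$.
\end{proof}

We now combine the lemmas. The equality $K_0=0$ says that the columns of the
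matrices $PB[\ell]$ and $P\bar A^d$ span $\R^d$. By
Lemma~\ref{lem:matching}, some $d$ of these columns have a nonzero
determinant at one realization. This determinant is a polynomial in the
$\star$-entries with integer coefficients. Since it is not the zero
polynomial, it is nonzero at every generic realization. There
Lemma~\ref{lem:generic} gives $K=K_0=0$, and the system is controllable by
Lemma~\ref{lem:kalman}. This proves Theorem~\ref{thm:switched}, and with it
Theorem~\ref{thm:main}. \qed

\begin{Remark}
The argument in~\cite{liu} passes from a left null vector for each linear
combination of the subsystems to a common left null vector. That inference
fails for general matrices, as a standard example shows. Take $B[1]=B[2]=0$
and
\[
aA[1]+bA[2]=\begin{bmatrix}0&a&0\\ b&0&a\\ 0&-b&0\end{bmatrix}.
\]
Every combination is nilpotent, and yet $H$ has full row rank.
Lemma~\ref{lem:matching} avoids this obstruction by working at a realization
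in which $\bar A$ acts on the cycles as a permutation.
\end{Remark}

\section{Proof of Theorem~\ref{thm:flow}}\label{sec:flow}

This is the usual supply and demand argument~\cite{gale}. At most $c_w$ units
can enter $w^L$, so making the capacities of the edges $(w^L,v^R)$ infinite
does not change the set of flows. Consider the cuts whose right nodes on the
sink side are exactly the copies of a given $V'\subseteq V^\alpha$. Such a
cut has finite capacity only if $w^L$ is on the sink side for every
$w\in\iN(V')$, and it is cheapest when no other left node is. The maximum
value of a flow equals the minimum capacity of a cut~\cite{ford}, so
\[
\theta(k,q)=nq+\min_{V'\subseteq V^\alpha}
\Bigl\{k|\iN^\beta(V')|+kq|\iN^\alpha(V')|-q|V'|\Bigr\}.
\]
The empty set contributes $0$. Hence the minimum is $0$ exactly
when~\eqref{eq:core} holds for all $V'$. \qed

\section{Conclusions and Outlooks}\label{sec:conclusion}

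The criterion of~\cite{yin} splits into two independent statements.
Accessibility makes $\bar A^d$ generically redundant as an input matrix, and
Hall's condition makes the system generically controllable once that input is
added. Since Theorem~\ref{thm:switched} allows arbitrary patterns, the proof
also applies to finite ensembles whose patterns depend on $p$ and $\ell$,
with (a) and (b) imposed on the stacked system. It does use the independence
of the $\star$-entries. We do not know whether it can be adapted to models in
which several entries are tied to one parameter.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:kalman}}

Let $W$ be the span of the columns of all $PB[\ell]$, so that $K=0$ if and
only if $W=\R^d$. The space $W$ contains the columns of each $B[\ell]$ and is
invariant under each $A[\ell]$. Trajectories from $0$ therefore stay in $W$,
and controllability forces $W=\R^d$.

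Conversely, let $W=\R^d$. For a switching signal $\sigma$ on $[0,\tau)$ with
transition matrix $\Phi(t)$, we have
\[
\Phi(\tau)^{-1}x(\tau)=x(0)+\int_0^\tau\Phi(t)^{-1}B[\sigma(t)]u(t)\,dt .
\]
As $u$ varies, the integral ranges over the span $R_\sigma$ of the columns of
$\Phi(t)^{-1}B[\sigma(t)]$ for $0\leq t<\tau$. Extending $\sigma$ can only
enlarge $R_\sigma$. Among signals with $\tau<T$, choose one that maximizes
$\dim R_\sigma$. Extend it by running subsystems $\ell_1,\dots,\ell_r$ for
small times $t_1,\dots,t_r>0$, and then subsystem $\ell$ briefly. By
maximality, the columns of
\[
\Phi(\tau)^{-1}e^{-t_1A[\ell_1]}\cdots e^{-t_rA[\ell_r]}B[\ell]
\]
lie in $R_\sigma$. Differentiating once in each $t_i$ and letting all
$t_i\to0$ gives $\Phi(\tau)^{-1}W\subseteq R_\sigma$. Thus $R_\sigma=\R^d$,
and under any extension of $\sigma$ to $[0,T]$ every initial state can be
steered to every target state. \qed

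\end{document}
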